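\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{Belief-Free Collusion in Many Markets:\\ The Least Loss under Private Monitoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two firms meet repeatedly in $M$ identical prisoners' dilemmas. They observe each other through binary private signals, which are independent across markets but may be correlated across firms. Iwasaki, Sekiguchi, Yamamoto, and Yokoo constructed belief-free equilibria that beat the single-market benchmark, and asked whether they are optimal. Their loss relative to full collusion is still proportional to $M$. We show that they are never optimal. For two-state automata with the same actions and sufficiently patient firms, we find the exact optimum for every $M$, and its \emph{total} loss is bounded independently of $M$. We then determine the least loss over \emph{all} belief-free equilibria, up to a factor $1+o(1)$ as $M\to\infty$. The formula holds uniformly over discount factors that exceed an explicit threshold by a fixed margin. It runs from a multiple of $\sqrt{M/\log M}$ at a fixed discount factor to a positive constant for very patient firms. Below the threshold, the least belief-free loss is linear in $M$.
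\end{abstract}

\section{Introduction}

How much profit must two firms give up in order to collude, if they meet in many markets and see each other's conduct only through private noise? Noise triggers punishments when nobody has cheated. If each market is policed separately, this cost is paid once per market. Multimarket contact lets the firms pool their evidence, and we ask how much pooling can save.

Under private monitoring a firm does not know what its rival has seen. \emph{Belief-free} equilibria \cite{piccione,ev,eho} remove this difficulty by making a firm's behavior optimal whatever the rival's history is. In one prisoners' dilemma (PD), the benchmark is the strategy of Ely and V\"alim\"aki (EV) \cite{ev}. For $M$ PDs, Iwasaki, Sekiguchi, Yamamoto, and Yokoo \cite{isyy} introduced the \emph{generalized EV} (gEV) strategy, a two-state automaton that punishes in only $d$ of the markets. It pays the EV loss $d+1$ times instead of $M$ times. However, $d$ must be at least a fixed fraction of $M$, so the loss remains linear in $M$. They proved gEV optimal under a restriction called partial indifference, and left optimality in wider classes open.

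Our goal is to settle this question. We first keep the two states and the two actions of gEV, and drop partial indifference. For patient firms the optimum is attained by what we call the \emph{window} strategy (Theorems~\ref{thm:window} and~\ref{thm:bounds}). Whenever gEV is an equilibrium for patient firms, so is the window strategy, and it pays strictly more. If $p$ is the accuracy of a signal and $x$ is the gain from cheating in one market, its loss summed over all markets is below
\[
\frac{2p(1-p)x}{(2p-1)^2}.
\]
With enough markets and enough patience it is an equilibrium at every noise level, including levels at which EV and gEV are not.

We then remove all restrictions on memory, mixing, and symmetry. Our main result (Theorem~\ref{thm:main}) is a formula for the least loss of a belief-free equilibrium, with the exact leading constant as $M\to\infty$. It holds uniformly in the discount factor $\delta$, as long as $\delta$ exceeds a threshold $\delta^*$ by a fixed margin. It therefore describes how patience and the number of markets trade off. Two states are asymptotically optimal until $1-\delta$ is exponentially small in $M$. For the most patient firms it is strictly better to confine punishments to scheduled dates.

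Finally, we show that the threshold $\delta^*$ cannot be lowered for belief-free equilibria. If $\delta>\delta^*$ is fixed and the joint signal distribution has full support, the order $\sqrt{M/\log M}$ of our loss is optimal even among all Nash equilibria.

\section{Model}

We use the model of \cite{isyy}. In each period $t=0,1,\dots$, each of two players picks an action in $\{C,D\}^M$. Expected payoffs in each market are
\begin{center}
\begin{tabular}{|c|c|c|}\hline
 & $C$ & $D$\\\hline
$C$ & $1,\,1$ & $-y,\,1+x$\\\hline
$D$ & $1+x,\,-y$ & $0,\,0$\\\hline
\end{tabular}
\end{center}
with $x,y>0$ and $x-y<1$. Let $u(a,a')$ be the payoff of $a$ against $a'$, summed over the markets, and let $|a|$ be the number of $D$'s in $a$. Both extend to mixed actions by expectation. With $\eta=\min\{1,1+y-x\}>0$,
\begin{equation}\label{eq:welfare}
u(a,a')+u(a',a)\le 2M-\eta(|a|+|a'|).
\end{equation}

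In each market each player privately receives a signal $g$ or $b$. The pair of signals has a distribution $o(\cdot,\cdot\mid a_1,a_2)$ that depends on the actions in that market, and pairs from different markets are independent. Whatever his own action, a player receives $b$ with probability $p\in(1/2,1)$ if the opponent plays $D$, and with probability $q=1-p$ if she plays $C$. The correlation between the two players' signals is unrestricted. We write $\Prob_a$ and $\E_a$ for probability and expectation over the opponent's signal profile $\omega\in\{g,b\}^M$ when a player chooses $a$.

A strategy $\sigma_i$ maps player $i$'s past actions and signals to mixed actions. Her payoff $V_i$ is the expectation of $(1-\delta)\sum_t\delta^tu(a_i^t,a_j^t)$. The \emph{loss} of a strategy pair is $M-(V_1+V_2)/2$. Throughout, $x$, $y$, and the signal distribution are fixed, logarithms are natural, and
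\[
\rho=\frac pq,\qquad z=\max\{x,y\},\qquad c=\frac{pqx}{p-q},\qquad
\lambda(\theta)=\frac{c}{\theta-q}\quad(q<\theta\le1).
\]
Two values of the decreasing function $\lambda$ recur:
\[
\lambda(1)=\frac{qx}{p-q}=\frac{x}{\rho-1},\qquad \lambda(1/2)=\frac{2pqx}{(p-q)^2}.
\]

\subsection{Belief-Free Equilibrium}

\begin{definition}[Belief-Free Equilibrium \cite{eho}]
A strategy pair is a belief-free equilibrium if, after any two private histories of equal length, the two continuation strategies are best responses to each other. We denote by $L(M,\delta)$ the infimum of the loss over all such equilibria.
\end{definition}

\begin{definition}[Two-State Equilibrium]
A two-state strategy starts at state $R$, where it plays $a^R=(C,\dots,C)$. At state $P$ it plays an action $a^P$. After observing $\omega$ at state $s$, it switches to the other state with probability $\xi_s(\omega)$. It is a two-state equilibrium if the continuation from either state is a best response to the continuation from either state. We write $V_s$ for the best response payoff against state $s$.
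\end{definition}

This is the notion of belief-free automaton used in \cite{isyy}. It is convenient to measure transitions in payoff units. A \emph{scheme} is a triple $(a^P,\phi,\psi)$, with a penalty $\phi$ and a reward $\psi$ mapping $\{g,b\}^M$ to $[0,\infty)$, such that both $a^R$ and $a^P$ maximize each of
\[
a\mapsto u(a,a^R)-\E_a\phi\qquad\text{and}\qquad a\mapsto u(a,a^P)+\E_a\psi .
\]
The two maxima $v_R$ and $v_P$ are its \emph{values}. Its \emph{height} is $\max\{\max\phi,\max\psi\}$. The next lemma is the standard construction of \cite{ev,eho}.

\begin{lemma}\label{lem:assemble}
For each period $t$, choose a scheme $(a^{P,t},\phi^t,\psi^t)$ from a finite list, and let $v^t_R,v^t_P$ be its values. Put
\[
V_s^t=(1-\delta)\sum_{j\ge0}\delta^jv_s^{t+j},\qquad K^t=\frac{\delta}{1-\delta}\big(V_R^{t+1}-V_P^{t+1}\big).
\]
Suppose that each $K^t$ is positive and at least the height of the scheme for period $t$. Then the strategy that uses $a^{P,t}$, $\xi_R=\phi^t/K^t$, and $\xi_P=\psi^t/K^t$ in period $t$ forms a belief-free equilibrium with payoff $V_R^0$. If the scheme does not depend on $t$, it is a two-state equilibrium with $V_s=v_s$.
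\end{lemma}

\begin{proof}
Assign the value $V_s^{t+1}$ to the opponent's next state $s$. If he is now at $R$, action $a$ is worth $(1-\delta)(u(a,a^R)-\E_a\phi^t)+\delta V_R^{t+1}\le V_R^t$. If he is at $P$, it is worth $(1-\delta)(u(a,a^{P,t})+\E_a\psi^t)+\delta V_P^{t+1}\le V_P^t$. Both are equalities for $a\in\{a^R,a^{P,t}\}$. By iteration, no strategy earns more than $V_s^t$ against state $s$, and every strategy that always chooses one of the two current prescribed actions earns exactly $V_s^t$. After any private history, a player's continuation strategy is a mixture of the continuations from $R$ and $P$. Any two such mixtures are therefore best responses to each other.
\end{proof}

\subsection{Generalized EV Strategy}

Fix $1\le d\le M$ and put $m=M-d$. Split the markets into a set $A$ of size $m$ and a set $B$ of size $d$. A two-state strategy has \emph{type $d$} if $a^P$ plays $C$ in $A$ and $D$ in $B$. The gEV strategy has this form, and the main theorem of \cite{isyy} reads as follows. We use it only for comparison.

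\begin{proposition}[{\cite[Theorem 2]{isyy}}]\label{prop:gev}
For $1\le d\le M-1$, let
\[
\overline Y^d=M-(d+1)\lambda(1),\qquad \underline Y^d=m+\frac{mx}{1-\rho^{-m}}+\frac{dy}{\rho-1}.
\]
If $\overline Y^d>\underline Y^d$, then for all $\delta$ close enough to $1$ there is a two-state equilibrium of type $d$ with $V_R=\overline Y^d$ and $V_P=\underline Y^d$.
\end{proposition}

The hypothesis implies $M>m(1+x)$, that is, $d>Mx/(1+x)$. Thus gEV always loses more than a fraction $x/(1+x)$ of the loss $M\lambda(1)$ from playing EV in each market.

\section{Window Equilibrium}

We begin with the effect of one extra defection. Given $\phi\ge0$ with $\ell=\E_a\phi>0$, define the \emph{tilted distribution} $\mu(\omega)=\phi(\omega)\Prob_a(\omega)/\ell$. Let $a'$ be obtained from $a$ by changing $C$ to $D$ in market $k$. The ratio $\Prob_{a'}/\Prob_a$ is $\rho$ if $\omega_k=b$ and $1/\rho$ otherwise. Hence
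\begin{equation}\label{eq:tilt}
\E_{a'}\phi-\E_a\phi=\ell\,\frac{p-q}{pq}\,\big(\mu(\omega_k=b)-q\big).
\end{equation}

Now let $n$ be the number of bad signals from $d$ given markets. We write $\Prob_k$ and $\E_k$ when the player defects in exactly $k$ of them. Note that $\Prob_d(n)/\Prob_0(n)=\rho^{2n-d}$. For a nonzero $f:\{0,\dots,d\}\to[0,\infty)$, let $\nu(f)=\E_0[nf]/\E_0f$ be the tilted mean of $n$. By symmetry, Eq.~\ref{eq:tilt} becomes
\begin{equation}\label{eq:count}
\E_1f-\E_0f=\E_0f\cdot\frac{p-q}{pq}\Big(\frac{\nu(f)}d-q\Big).
\end{equation}
In particular, if $\E_1f-\E_0f=x$, then $\E_0f=\lambda(\nu(f)/d)$.

Call $f\ge0$ a \emph{window} if it takes its maximum value at every integer strictly between two points of its support. Indicators of intervals are windows, and so are functions supported on two adjacent integers. For a window, two incentive constraints imply all the others.

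\begin{lemma}\label{lem:window}
Let $f$ be a window and $\gamma>0$. If $\E_kf\ge\E_0f+k\gamma$ holds for $k=1$ and $k=d$, then it holds for all $0\le k\le d$.
\end{lemma}

To locate the best window, let $H_d:[0,d]\to\mathbb R$ be the piecewise linear interpolation of $\rho^{2n-d}$ at the integers. It is convex. Let $\nu_d$ be the largest $\nu\in[0,d]$ with
\begin{equation}\label{eq:nu}
H_d(\nu)\le1+\frac{p-q}{pq}(\nu-qd),
\end{equation}
and let $\ell_d=\lambda(\nu_d/d)$.

\begin{lemma}\label{lem:nu}
The number $\nu_d$ exists, exceeds $d/2$, and satisfies Eq.~\ref{eq:nu} with equality. Moreover $\lambda(1)\le\ell_d\le d\lambda(1)$ and $\ell_d<\lambda(1/2)$, and $\ell_d\to\lambda(1/2)$ as $d\to\infty$.
\end{lemma}

Both lemmas are proved in the appendix. Define
\[
r_d=\max\Big\{\frac{mx}{1-\rho^{-m}},\ \frac{dy}{\rho^d-1}\Big\},\qquad
\overline Z^d=M-\ell_d,\qquad \underline Z^d=m+r_d,
\]
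where the first entry of the maximum is read as $0$ if $m=0$.

\begin{definition}[Window Strategy]\label{def:window}
Let $\mu_d$ be the distribution on $\{\lfloor\nu_d\rfloor,\lceil\nu_d\rceil\}$ with mean $\nu_d$, and let $f(n)=\ell_d\,\mu_d(n)\big/\big(\binom dnq^np^{d-n}\big)$. With $n_A$ and $n_B$ the numbers of bad signals from $A$ and $B$, put
\begin{align*}
\phi(\omega)&=q^{-m}\,\one[n_A=m]\,f(n_B),\\
\psi(\omega)&=p^{-m}\,\one[n_A=0]\Big(r_d-\frac{dy}{\rho^d-1}+\frac{dy}{p^d-q^d}\,\one[n_B=0]\Big).
\end{align*}
The window strategy is the strategy of type $d$ with $\xi_R=\phi/K$ and $\xi_P=\psi/K$, where $K=\delta(\overline Z^d-\underline Z^d)/(1-\delta)$.
\end{definition}

\begin{theorem}\label{thm:window}
Let $1\le d\le M$. If $\overline Z^d>\underline Z^d$, then for all $\delta$ close enough to $1$ the window strategy is a two-state equilibrium with
\[
V_R=\overline Z^d>M-\frac{2pqx}{(p-q)^2}\qquad\text{and}\qquad V_P=\underline Z^d .
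\]
For every $d\le M-1$ we have $\overline Z^d>\overline Y^d$ and $\underline Z^d<\underline Y^d$.
\end{theorem}

The theorem thus has a weaker hypothesis and a higher payoff than Proposition~\ref{prop:gev}, with equally mild punishment. For example, if $x=y=1$, $p=0.9$, and $M=100$, the best gEV equilibrium has $d=58$ and loses $59/8$. The window equilibrium of the same type loses less than $9/32$.

Since $\rho^k-1\ge k(\rho-1)$, we have $r_d\le mx+z/(\rho-1)$. The hypothesis therefore holds whenever $d\ge mx+\lambda(1/2)+z/(\rho-1)$. For any $x$, $y$, and $p$, this is satisfied by $d=M-1$ once $M$ is large. In contrast, $\overline Y^d>\underline Y^d$ requires $x+y<\rho-1$.

Before proving Theorem~\ref{thm:window}, we show that neither its payoffs nor its hypothesis can be improved within type $d$.

\begin{theorem}\label{thm:bounds}
For every $\delta$, every two-state equilibrium of type $d$ satisfies
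$\underline Z^d\le V_P<V_R\le\overline Z^d$.
\end{theorem}

\begin{proof}
The value equations are
\begin{align*}
V_R&=(1-\delta)M+\delta V_R-\delta(V_R-V_P)\E_{a^R}\xi_R,\\
V_P&=(1-\delta)m+\delta V_P+\delta(V_R-V_P)\E_{a^P}\xi_P .
\end{align*}
As in \cite{isyy}, subtracting them gives $V_R>V_P$. Multiplying $\xi_R$ and $\xi_P$ by $\delta(V_R-V_P)/(1-\delta)$ then yields a scheme $(a^P,\phi,\psi)$. We have $V_R=M-\ell$ and $V_P=m+r$, where $\ell=\E_{a^R}\phi$ and $r=\E_{a^P}\psi$.

The penalty cannot vanish identically, so $\ell>0$. Let $\mu$ be its tilted distribution at $a^R$, and let $\nu=\E_\mu n_B$. A single defection in $B$ is unprofitable. Summing Eq.~\ref{eq:tilt} over $B$ gives
\[
\frac{dx}{\ell}\le\frac{p-q}{pq}(\nu-qd),
\]
so $\nu>qd$ and $\ell\ge\lambda(\nu/d)$. Indifference between $a^R$ and $a^P$ gives $\E_{a^P}\phi=\ell+dx$. By Jensen's inequality,
\[
H_d(\nu)\le\E_\mu\rho^{2n_B-d}=\frac{\E_{a^P}\phi}{\ell}=1+\frac{dx}\ell .
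\]
Thus $\nu$ satisfies Eq.~\ref{eq:nu}. It follows that $\nu\le\nu_d$ and $\ell\ge\ell_d$.

For the reward, indifference gives $r+dy=\E_{a^R}\psi\le\rho^dr$. Defecting everywhere is no better than $a^P$, so $r\ge mx+\E_{(D,\dots,D)}\psi\ge mx+\rho^{-m}r$. These two inequalities give $r\ge r_d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
We check that Definition~\ref{def:window} gives a scheme with values $\overline Z^d$ and $\underline Z^d$. Both $\phi$ and $\psi$ are nonnegative. Let $a$ have $i$ defections in $A$ and $j$ in $B$.

By construction, $\E_0f=\ell_d$ and $\nu(f)=\nu_d$. Eq.~\ref{eq:count} gives $\E_1f=\ell_d+x$, and equality in Eq.~\ref{eq:nu} gives $\E_df=\ell_dH_d(\nu_d)=\ell_d+dx$. By Lemma~\ref{lem:window}, $\E_jf\ge\ell_d+jx$. Since $\ell_d\ge x/(\rho-1)$,
\[
\E_a\phi=\rho^i\,\E_jf\ge\E_jf+i(\rho-1)\ell_d\ge\ell_d+(i+j)x .
\]
Hence $u(a,a^R)-\E_a\phi\le M-\ell_d$, with equality at $a^R$ and $a^P$.

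Next, $\E_a\psi=\rho^{-i}G(j)$, where $G(j)=r_d+dy(\rho^{d-j}-1)/(\rho^d-1)$. By convexity, $r_d\le G(j)\le r_d+(d-j)y$, and the upper bound is attained at $j=0$ and $j=d$. By concavity of $i\mapsto1-\rho^{-i}$ and the definition of $r_d$, we have $(1-\rho^{-i})r_d\ge ix$ for $0\le i\le m$. Therefore
\[
u(a,a^P)+\E_a\psi=m+ix-(d-j)y+G(j)-(1-\rho^{-i})G(j)\le m+r_d,
\]
again with equality at $a^R$ and $a^P$.

The height of this scheme does not depend on $\delta$, while $K\to\infty$ as $\delta\to1$. Lemma~\ref{lem:assemble} gives the equilibrium. The inequalities for $\overline Z^d$ follow from Lemma~\ref{lem:nu}. Finally, $\underline Z^d<\underline Y^d$ because $\rho^d\ge\rho$ and the maximum of two positive numbers is less than their sum.
\end{proof}

\section{Optimal Belief-Free Equilibrium}

We now allow every belief-free equilibrium and ask how the loss depends on $\delta$. Let
\[
I(\tau)=\tau\log\frac\tau q+(1-\tau)\log\frac{1-\tau}p,\qquad N=\log\frac{\sqrt M}{1-\delta}.
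\]
Define
\begin{equation}\label{eq:Lambda}
\theta=\max\{\tau\in[q,1]:MI(\tau)\le N\},\quad
\hat\theta=\min\{\theta,1/2\},\quad
\Lambda(M,\delta)=\frac{\lambda(\theta)+x\,\lambda(\hat\theta)}{1+x},
\end{equation}
and let $\delta^*=z/(1+z)$.

\begin{theorem}\label{thm:main}
For every $\delta_0\in(\delta^*,1)$,
\[
\lim_{M\to\infty}\ \sup_{\delta_0\le\delta<1}\ \left|\frac{L(M,\delta)}{\Lambda(M,\delta)}-1\right|=0 .
\]
A loss of $(1+o(1))\Lambda(M,\delta)$ is attained by a two-state equilibrium if $\theta\le1/2$. Otherwise it is attained by a symmetric equilibrium with two states and a periodic calendar.
\end{theorem}

The two ends of the formula are explicit.

\begin{corollary}\label{cor:ends}
As $M\to\infty$,
\begin{align*}
L(M,\delta)&\sim\frac{x\sqrt{pq}}{p-q}\sqrt{\frac M{\log M}}\qquad\text{for each fixed }\delta>\delta^*,\\
\inf_{0<\delta<1}L(M,\delta)&\to\Lambda^*=\frac{\lambda(1)+x\lambda(1/2)}{1+x}=\frac{qx}{p-q}\Big(1+\frac{x}{(1+x)(p-q)}\Big).
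\end{align*}
\end{corollary}

The proof has the following outline. Deterring one defection costs $\lambda(\tau)$ if the penalty falls on profiles with a fraction $\tau$ of bad signals. Discounting limits the size of the penalty, so it cannot fall on events that are too rare. This gives roughly $\tau\le\theta$. In a period in which the player must also be willing to defect in many markets, we need roughly $\tau\le1/2$ as well. Such periods must have discounted frequency about $x/(1+x)$ or more. We first prove this lower bound, and then construct equilibria that meet it.

All asymptotic notation in the proof refers to $M\to\infty$ and is uniform in $\delta$ and in the strategies. The function $I$ is convex and increasing on $[q,1]$, with $I(q)=0$. It satisfies the standard bounds
\begin{equation}\label{eq:pinsker}
2(\tau-q)^2\le I(\tau)\le(\tau-q)^2/(pq).
\end{equation}
Since $N\ge\frac12\log M$, and $MI(\theta)=N$ unless $\theta=1$, we obtain
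\begin{equation}\label{eq:scale}
\sqrt M(\hat\theta-q)\to\infty,\qquad \lambda(1)\le\lambda(\theta)\le\lambda(\hat\theta)=o(\sqrt M).
\end{equation}

\subsection{Lower Bound on the Loss}

\begin{theorem}\label{thm:lower}
Uniformly over $\delta\in(0,1)$, we have $L(M,\delta)\ge(1-o(1))\Lambda(M,\delta)$.
\end{theorem}

We start with a single period.

\begin{lemma}\label{lem:static}
Let $\alpha$ be a mixed action with $|\alpha|\le M^{2/3}$, and let $0\le\phi\le(1+x)M/(1-\delta)$. Suppose that a pure action $a$ with $|a|\le M^{3/4}$ maximizes $u(a,\alpha)-\E_a\phi$. Then $\E_a\phi\ge(1-o(1))\lambda(\theta)$. If there is also a pure maximizer $a'$ with $|a'|\ge M^{7/8}$, then $\E_a\phi\ge(1-o(1))\lambda(\hat\theta)$.
\end{lemma}

\begin{proof}
Let $\ell=\E_a\phi$. It is positive, since otherwise $\phi=0$ and the only maximizer is $(D,\dots,D)$. Let $\mu$ be the tilted distribution. For a set $S$ of markets in which $a$ cooperates, let $\mu_S$ be the average of $\mu(\omega_k=b)$ over $k\in S$. If $\alpha$ defects in market $k$ with probability $\beta_k$, a defection there gains at least $(1-\beta_k)x$. Averaging Eq.~\ref{eq:tilt} over $S$ gives
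\begin{equation}\label{eq:local}
\ell(\mu_S-q)\ge c\,\big(1-M^{2/3}/|S|\big).
\end{equation}

First let $S$ consist of all markets in which $a$ cooperates, so $|S|=(1-o(1))M$. For large $M$, Eq.~\ref{eq:local} gives $\mu_S>q$ and $\ell\ge c/(2(\mu_S-q))\ge c/2$. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. Together with the convexity of $I$, this gives
\[
|S|\,I(\mu_S)\le\E_\mu\log\frac{\mu}{\Prob_a}=\E_\mu\log\frac\phi\ell
\le N+\log\big(\sqrt M(\mu_S-q)\big)+\log\frac{2(1+x)}c .
\]
Put $X=MI(\mu_S)$. By Eq.~\ref{eq:pinsker}, $(1-o(1))X\le N+\frac12\log X+O(1)$. Since $N\to\infty$, we get $X\le(1+o(1))N$. If $\mu_S>\theta$, then $\theta<1$ and $N=MI(\theta)$, and convexity gives
\[
\frac{\mu_S-q}{\theta-q}\le\frac{I(\mu_S)}{I(\theta)}\le1+o(1).
\]
So in all cases $\mu_S-q\le(1+o(1))(\theta-q)$, and Eq.~\ref{eq:local} proves the first claim.

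Now let $S$ consist of the markets in which $a$ cooperates and $a'$ defects, so $|S|\ge M^{7/8}-M^{3/4}$. The two actions differ in at most $M^{3/4}$ other markets. Both are maximizers, so $\E_{a'}\phi\le\ell+zM$. By Jensen's inequality,
\[
\big(|S|(2\mu_S-1)-M^{3/4}\big)\log\rho
\le\E_\mu\log\frac{\Prob_{a'}}{\Prob_a}
\le\log\frac{\E_{a'}\phi}\ell\le\log\Big(1+\frac{2zM}c\Big).
\]
Thus $\mu_S\le1/2+o(1)$, and Eq.~\ref{eq:local} gives $\ell\ge(1-o(1))\lambda(1/2)$. The second claim follows because $\lambda(\hat\theta)=\max\{\lambda(\theta),\lambda(1/2)\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix a belief-free equilibrium. We use the recursive description of \cite{eho}. Let $\mathcal A_i^t$ be the set of actions that player $i$ plays with positive probability after some history of length $t$. For a history $h$ of player $j$ of length $t$, let $W_i(h)\in[0,(1+x)M]$ be $i$'s best response payoff against $j$'s continuation strategy. Let $W_i^+(h,\omega)$ be the average of $W_i(h,a_j,\omega)$ over $a_j\sim\sigma_j(h)$. Then
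\begin{equation}\label{eq:bellman}
W_i(h)=\max_a\big\{(1-\delta)u(a,\sigma_j(h))+\delta\,\E_aW_i^+(h,\cdot)\big\},
\end{equation}
and every $a\in\mathcal A_i^t$ attains the maximum. Indeed, from period $t+1$ on, player $i$ cannot earn more than $W_i$ at $j$'s new history, and each of her equilibrium continuation strategies earns exactly that. So the expression in braces is the best payoff available after $a$. Each of her period-$t$ continuation strategies is optimal against $h$, and hence uses only maximizers.

Let $h_j^t$ maximize $W_i$ over histories of length $t$, with maximum $\overline W_i^t$. Put
\[
\alpha_j^t=\sigma_j(h_j^t),\qquad
\phi_i^t=\frac\delta{1-\delta}\big(\overline W_i^{t+1}-W_i^+(h_j^t,\cdot)\big),\qquad
v_i^t=\max_a\{u(a,\alpha_j^t)-\E_a\phi_i^t\}.
\]
Then $0\le\phi_i^t\le(1+x)M/(1-\delta)$, and every action in $\mathcal A_i^t$ attains $v_i^t$. Also $\overline W_i^t=(1-\delta)v_i^t+\delta\overline W_i^{t+1}$, so $V_i=(1-\delta)\sum_t\delta^tv_i^t$. The support of $\alpha_i^t$ lies in $\mathcal A_i^t$. Averaging over it and using Eq.~\ref{eq:welfare}, we get
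\begin{equation}\label{eq:period}
2M-v_1^t-v_2^t\ge\eta(|\alpha_1^t|+|\alpha_2^t|)+\sum_{i=1,2}\sum_a\alpha_i^t(a)\,\E_a\phi_i^t .
\end{equation}

Let $\kappa_i^t=1$ if $\mathcal A_i^t$ contains an action with at least $M^{7/8}$ defections, and $\kappa_i^t=0$ otherwise. We claim that
\begin{equation}\label{eq:claim}
2M-v_1^t-v_2^t\ge(1-o(1))\sum_{i=1,2}\Big(\lambda(\theta)+\kappa_i^t\big(\lambda(\hat\theta)-\lambda(\theta)\big)\Big).
\end{equation}
If $|\alpha_1^t|+|\alpha_2^t|>M^{2/3}$, the first term of Eq.~\ref{eq:period} suffices, by Eq.~\ref{eq:scale}. Otherwise, by Markov's inequality, $\alpha_i^t$ puts probability at least $1-M^{-1/12}$ on actions with at most $M^{3/4}$ defections. Lemma~\ref{lem:static} applies to each of them and gives the claim.

Finally, let $\kappa_i=(1-\delta)\sum_t\delta^t\kappa_i^t$. By always defecting everywhere, player $j$ earns at least $(1+x)(M-M^{7/8})(1-\kappa_i)$. Since $V_1+V_2\le2M$, it follows that
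\[
\frac{\kappa_1+\kappa_2}2\ge\frac x{1+x}-o(1).
\]
Taking the discounted average of Eq.~\ref{eq:claim} and dividing by $2$ proves the theorem.
\end{proof}

\subsection{Attaining the Bound}

In this subsection $n$ counts the bad signals from all $M$ markets, and functions of $n$ are regarded as functions of $\omega$. We need two penalties and one reward, all of controlled size.

\begin{lemma}\label{lem:pieces}
For large $M$ there are nonnegative functions of $n$ with the following properties, for all $0\le k\le M$.
\begin{enumerate}
\item[(a)] A function $\phi$ with $\E_k\phi\ge\ell+kx$, and equality for $k\in\{0,M\}$. Here $\ell\le(1+o(1))\lambda(\hat\theta)$ and $\max\phi\le\max\{2\ell\sqrt M/(1-\delta),\,(x+o(1))M\}$.
\item[(b)] If $\theta>1/2$, a function $\phi'$ with $\E_k\phi'\ge\ell'+kx$, and equality for $k=0$. Here $\ell'\le(1+o(1))\lambda(\theta)$ and $\max\phi'\le2\ell'\sqrt M/(1-\delta)$.
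\item[(c)] A function $\chi$ with $\E_k\chi\le\varepsilon+M-k$, and equality for $k\in\{0,M\}$. Here $\varepsilon=o(1)$ and $\max\chi\le(1+o(1))M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $J(\tau)$ be the set of integers in $(M\tau-\sqrt M,\,M\tau]$. The standard estimate of binomial coefficients \cite[Lemma 17.5.1]{ct} gives $\Prob_0(n)\ge e^{-MI(n/M)}/\sqrt{2M}$. Hence, for large $M$ and $q+M^{-1/2}\le\tau\le1$,
\begin{equation}\label{eq:mass}
\Prob_0(J(\tau))\ge\tfrac12e^{-MI(\tau)} .
\end{equation}
If also $\tau\le\theta$, the right side is at least $(1-\delta)/(2\sqrt M)$.

(a) Consider the following continuous path of windows $w$ with values in $[0,1]$. Start from the indicator of $J(\hat\theta)$. In the first phase, raise the values to its right from $0$ to $1$, one at a time from left to right, until $w=\one[n>M\hat\theta-\sqrt M]$. In the second phase, lower values from $1$ to $0$, one at a time from left to right, until $w=\one[n>M/2]$. Let
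\[
\Gamma(w)=M(\E_1w-\E_0w)-(\E_Mw-\E_0w).
\]
Along the whole path, $\nu(w)>M\hat\theta-\sqrt M>qM$, so $\E_1w>\E_0w$ by Eq.~\ref{eq:count}. At the start, $w$ is supported on $n\le M/2$, so $\E_Mw\le\E_0w$ and $\Gamma>0$. At the end, $\E_1w\le\rho\,\E_0w$ is exponentially small and $\E_Mw\to1$, so $\Gamma<0$.

Choose $w$ on the path with $\Gamma(w)=0$. Let $\phi=xw/(\E_1w-\E_0w)$ and $\ell=\E_0\phi$. Then $\E_1\phi=\ell+x$ and $\E_M\phi=\ell+Mx$, and Lemma~\ref{lem:window} gives the other inequalities. By Eqs.~\ref{eq:count} and~\ref{eq:scale},
\[
\ell\le\lambda(\hat\theta-M^{-1/2})=(1+o(1))\lambda(\hat\theta).
\]
If $w$ lies in the first phase, then $\max\phi=\ell/\E_0w\le2\ell\sqrt M/(1-\delta)$ by Eq.~\ref{eq:mass}. If it lies in the second, then $\E_Mw=1-o(1)$, so $\max\phi=(\ell+Mx)/\E_Mw=(x+o(1))M$.

(b) Take $w=\one[n>M\theta-\sqrt M]$, $\phi'=xw/(\E_1w-\E_0w)$, and $\ell'=\E_0\phi'$. As in (a), $\lambda(1)\le\ell'\le(1+o(1))\lambda(\theta)$ and $\max\phi'\le2\ell'\sqrt M/(1-\delta)$. Since $\theta>1/2$,
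\[
\frac{\E_M\phi'}{\ell'}=\E_0\big[\rho^{2n-M}\,\big|\,n>M\theta-\sqrt M\big]
\ge\E_0\big[\rho^{2n-M}\,\big|\,n>\tfrac M2-\sqrt M\big]
=\frac{\Prob_M(n>\frac M2-\sqrt M)}{\Prob_0(n>\frac M2-\sqrt M)} .
\]
The last ratio grows exponentially in $M$. Thus $\E_M\phi'\ge\ell'+Mx$, and Lemma~\ref{lem:window} applies.

(c) Take $\tau=q+(\log M)^{1/4}M^{-1/2}$ and $w=\one[n>M\tau-\sqrt M]$. By Hoeffding's inequality, $\E_0w\to0$ and $1-\E_Mw$ is exponentially small. So $\gamma=(\E_Mw-\E_0w)/M$ satisfies $(1-o(1))/M\le\gamma\le1/M$. Eqs.~\ref{eq:pinsker} and~\ref{eq:mass} give $\E_0w\ge M^{-o(1)}$. Also $\nu(w)/M-q\ge M^{-1/2}$ for large $M$, so Eq.~\ref{eq:count} gives $\E_1w-\E_0w\ge M^{-1/2-o(1)}\ge\gamma$. By Lemma~\ref{lem:window}, $\E_kw\ge\E_0w+k\gamma$, with equality for $k\in\{0,M\}$. Put $\chi=(1-w)/\gamma$ and $\varepsilon=\E_M\chi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
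By Theorem~\ref{thm:lower}, it suffices to construct equilibria with loss at most $(1+o(1))\Lambda$. An action with $k$ defections earns $M+kx$ against $a^R$ and $-(M-k)y$ against $(D,\dots,D)$. By Lemma~\ref{lem:pieces}, the triple $((D,\dots,D),\phi,y\chi)$ is therefore a scheme with values $M-\ell$ and $y\varepsilon$. Call it the \emph{active} scheme.

Suppose that $\theta\le1/2$, so that $\Lambda=\lambda(\hat\theta)$. Use the active scheme in every period. Then $K^t=(1-o(1))M\delta/(1-\delta)$. By Eq.~\ref{eq:scale}, the height is at most $\max\{o(M)/(1-\delta),\,(z+o(1))M\}$. Since $\delta\ge\delta_0$ and $\delta_0/(1-\delta_0)>z$, Lemma~\ref{lem:assemble} applies for large $M$. The loss is $\ell\le(1+o(1))\Lambda$.

Suppose that $\theta>1/2$. Then $1-\delta\le\sqrt Me^{-MI(1/2)}$ is exponentially small, and $\ell$ and $\ell'$ are bounded. The triple $(a^R,\phi',x\chi)$ is a scheme with values $M-\ell'$ and $(1+x)M+x\varepsilon$. Call it the \emph{quiet} scheme; under it a player cooperates everywhere in both states. Choose a rational $\pi$ with
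\[
M^{-1/4}\le\pi-\frac x{1+x}\le2M^{-1/4}.
\]
Use the active scheme in period $t$ if $\lfloor(t+1)\pi\rfloor>\lfloor t\pi\rfloor$, and the quiet scheme otherwise. This calendar is periodic. Among any $j$ consecutive periods, the number of active ones differs from $j\pi$ by at most $1$. Summation by parts shows that the discounted frequency $\pi_t$ of active periods from $t$ on satisfies $|\pi_t-\pi|\le1-\delta$. Hence, for large $M$,
\[
V_R^t-V_P^t=M\big((1+x)\pi_t-x\big)-O(1)\ge M^{3/4}.
\]
So $K^t\ge\delta_0M^{3/4}/(1-\delta)$. This exceeds both heights, which are $O(M+\sqrt M/(1-\delta))$. Lemma~\ref{lem:assemble} gives an equilibrium with loss $\pi_0\ell+(1-\pi_0)\ell'\le(1+o(1))\Lambda$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ends}]
For fixed $\delta$ we have $N\sim\frac12\log M$. Since $I(\tau)\sim(\tau-q)^2/(2pq)$ as $\tau\to q$, we get $\theta-q\sim\sqrt{pq\log M/M}$, and the first claim follows. For the second, $\Lambda(M,\delta)\ge\Lambda^*$ for all $\delta$, with equality when $1-\delta\le\sqrt Mq^M$. Apply Theorems~\ref{thm:lower} and~\ref{thm:main}.
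\end{proof}

\subsection{Impatient Players and Other Equilibria}

Two further results, proved in the appendix, address the restrictions in Theorem~\ref{thm:main}. The first shows that the threshold $\delta^*$ cannot be lowered.

\begin{theorem}\label{thm:threshold}
If $\delta<\delta^*$, then $\liminf_{M\to\infty}L(M,\delta)/M>0$.
\end{theorem}

The second shows that, under full support and at a fixed $\delta>\delta^*$, requiring belief-freeness costs at most a constant factor.

\begin{theorem}\label{thm:nash}
Suppose that $o(\omega_1,\omega_2\mid a_1,a_2)>0$ for all signals and actions, and fix $\delta\in(0,1)$. There is $c_0>0$ such that, for all large $M$, every Nash equilibrium has loss at least $c_0\sqrt{M/\log M}$.
\end{theorem}

\section{Discussions}

The gain over gEV comes from removing indifferences. Partial indifference makes a player indifferent among all $2^d$ ways of playing in $B$. As shown in \cite{isyy}, this forces the penalty to be linear in $n_B$, so every accidental bad signal from $B$ is paid for. A two-state equilibrium needs only two of those actions to be optimal. The window strategy keeps that indifference, and Lemma~\ref{lem:window} takes care of the actions in between.

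It may seem odd that, for large $d$, the window strategy punishes when about half of the signals from $B$ are bad, but not when all of them are. The reason is that a player must be willing to carry out $a^P$ against a cooperating rival. Profiles with many more bad signals than good ones are exponentially more likely under $a^P$ than under $a^R$. A penalty placed there, and large enough to deter one defection, would make $a^P$ strictly unprofitable.

Quiet periods avoid this constraint, which is why a calendar helps. By Theorem~\ref{thm:bounds}, a two-state equilibrium has $M>m(1+x)$, so $d\to\infty$ with $M$, and its loss is at least $\ell_d=\lambda(1/2)-o(1)$. The periodic strategies in Theorem~\ref{thm:main} are finite automata, and their loss can approach $\Lambda^*<\lambda(1/2)$. Thus additional states strictly help for large $M$ and very patient players, contrary to a suspicion voiced in the 2016 version of \cite{isyy}.

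These constructions rely on rare events, and Theorem~\ref{thm:window} needs $\delta$ very close to $1$. This is unavoidable: by Theorem~\ref{thm:lower}, a belief-free loss that stays bounded requires $1-\delta$ to be exponentially small in $M$. Note also that the equilibria of Theorem~\ref{thm:main} punish in all markets, whereas Theorem~\ref{thm:window} allows mild punishment.

\subsection{Related Literature}

The closest work is \cite{isyy}. We take from it the model, the split into $A$ and $B$, and the use of unanimous signals from $A$. The recursion in Eq.~\ref{eq:bellman}, and the idea of varying the set of optimal actions over time, are due to Ely, H\"orner, and Olszewski \cite{eho}. They characterize belief-free payoffs of a fixed game as $\delta\to1$ by optimization problems indexed by sets of actions. Here the game grows with $M$, the discount factor need not tend to $1$, and the optimum is evaluated explicitly.

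Bernheim and Whinston \cite{bw} showed that contact in identical markets does not help under perfect monitoring. Under imperfect public monitoring, Matsushima \cite{mat01} obtained approximate efficiency with many markets at a fixed discount factor, and Kobayashi and Ohta \cite{ko} studied the most collusive equilibrium. The saving from punishing only when all signals are bad goes back to Abreu, Milgrom, and Pearce \cite{amp}. All-or-nothing and threshold rules also appear in multitask contracting \cite{laux,bg,stt}. These settings do not require the agent to be indifferent between full effort and extensive shirking, which is the source of our window and of the value $1/2$ in Eq.~\ref{eq:Lambda}.

Making only two extreme plans optimal is also the idea behind the review strategies of Matsushima \cite{mat04}; see also \cite{eho,yamamoto}. They pool signals over time, and use conditional independence to keep a player from learning how the review is going. Pooling across simultaneous markets needs no such assumption. Under their respective assumptions, review strategies and Sugaya's folk theorem \cite{sugaya} approach efficiency in a fixed game as $\delta\to1$. Those equilibria are not belief-free in every period, so they do not conflict with our positive limit $\Lambda^*$.

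Lemma~\ref{lem:window} applies the classical variation-diminishing property \cite{karlin}, which we verify by de Casteljau's subdivision argument. The likelihood-ratio argument for Theorem~\ref{thm:nash} is in the spirit of Sugaya and Wolitzky \cite{sw}. H\"orner and Takahashi \cite{ht} study rates of convergence as $\delta\to1$ in a fixed game.

\section{Conclusions}

In the model of \cite{isyy}, the belief-free loss from private monitoring need not be proportional to the number of markets. For sufficiently patient firms, the best two-state strategy keeps the total loss bounded. For discount factors above $\delta^*$ by a fixed margin, Eq.~\ref{eq:Lambda} gives the asymptotically least loss over all belief-free equilibria. We have not determined the loss at $\delta=\delta^*$, the exact optimum over all belief-free equilibria at a given finite $M$, or the best constant among all sequential equilibria.

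\appendix

\section{Proof of Lemma~\ref{lem:window}}

\begin{proof}
Say that a sequence \emph{oscillates} if it has strict signs $-,+,-,+$ at some four increasing indices. We first show that, for any $s:\{0,\dots,d\}\to\mathbb R$, if $(\E_ks)_k$ oscillates, then so does $s$.

An \emph{averaging step} replaces every term of a sequence by a convex combination of itself and its right neighbor, or every term by a convex combination of itself and its left neighbor. The weights may depend on the index, and a missing neighbor gets weight zero. Suppose that the result oscillates. For each of the four terms, pick a term with the same strict sign among the two that produced it. The chosen indices are weakly increasing, and consecutive ones differ because their signs differ. So the original sequence oscillates.

It remains to obtain $(\E_ks)_k$ from $s$ by averaging steps. Let $\Phi(t_1,\dots,t_d)$ be the expectation of $s$ at a sum of independent Bernoulli variables with means $t_1,\dots,t_d$. It is symmetric and affine in each argument. Writing $t^{[j]}$ for $j$ copies of $t$,
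\[
s(k)=\Phi(0^{[d-k]},1^{[k]}),\qquad \E_ks=\Phi(q^{[d-k]},p^{[k]}).
\]
In steps $r=0,\dots,d-1$, change one argument from $0$ to $q$ in each term $k<d-r$. This is an averaging step, because
\[
\Phi(q^{[r+1]},0^{[d-k-r-1]},1^{[k]})=p\,\Phi(q^{[r]},0^{[d-k-r]},1^{[k]})+q\,\Phi(q^{[r]},0^{[d-k-r-1]},1^{[k+1]}).
\]
We arrive at $\Phi(q^{[d-k]},1^{[k]})$. In further steps $r=0,\dots,d-1$, change one argument from $1$ to $p$ in each term $k>r$. Since $p=\rho^{-1}q+(1-\rho^{-1})$,
\begin{align*}
\Phi(q^{[d-k]},p^{[r+1]},1^{[k-r-1]})={}&\rho^{-1}\,\Phi(q^{[d-k+1]},p^{[r]},1^{[k-r-1]})\\
&+(1-\rho^{-1})\,\Phi(q^{[d-k]},p^{[r]},1^{[k-r]}),
\end{align*}
so these are averaging steps too. They end at $(\E_ks)_k$.

Now suppose that $\E_kf<\E_0f+k\gamma$ for some $1<k<d$. For small $\epsilon>0$, the function
\[
Q(n)=\E_0f+\epsilon+(\gamma-2\epsilon)\frac{n-qd}{p-q}
\]
is increasing, and $\E_jQ=\E_0f+\epsilon+(\gamma-2\epsilon)j$. Then $\E_j(f-Q)$ has signs $-,+,-,+$ at $j=0,1,k,d$. So $f-Q$ has these signs at some $n_1<n_2<n_3<n_4$. Since $Q(n_1)>f(n_1)\ge0$, the function $Q$ is positive from $n_1$ on. Hence $n_2$ and $n_4$ lie in the support of $f$. As $f$ is a window, $f(n_3)\ge f(n_4)>Q(n_4)>Q(n_3)$, a contradiction.
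\end{proof}

\section{Proof of Lemma~\ref{lem:nu}}

\begin{proof}
Let $n$ be $1$ plus a binomial variable with parameters $d-1$ and $q$. Its mean is $qd+p$, and $\E\rho^{2n-d}=\rho$. By Jensen's inequality, $H_d(qd+p)\le\rho$, which is Eq.~\ref{eq:nu} at $\nu=qd+p$. So $\nu_d$ exists and $qd+p\le\nu_d\le d$. This gives $\lambda(1)\le\ell_d\le d\lambda(1)$.

At $\nu=d$, the left side of Eq.~\ref{eq:nu} is $\rho^d$, which is at least the right side $1+d(\rho-1)$. By continuity, equality holds at $\nu_d$.

We have $\nu_1=1$. For $d\ge2$, Eq.~\ref{eq:nu} is strict at $\nu=d/2$, because
\[
H_d(d/2)\le\frac{\rho+\rho^{-1}}2=1+\frac{(p-q)^2}{2pq}<1+\frac{d(p-q)^2}{2pq}.
\]
So $\nu_d>d/2$ and $\ell_d<\lambda(1/2)$ for all $d$. Finally, $\rho^{2\nu_d-d}\le H_d(\nu_d)\le1+d(\rho-1)$. Thus $\nu_d=d/2+O(\log d)$ and $\ell_d\to\lambda(1/2)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:threshold}}

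\begin{proof}
Fix $\delta$, and suppose that along a sequence $M\to\infty$ there are belief-free equilibria with loss $o(M)$. We show that $\delta\ge\delta^*$. Label the players so that $V_1\ge V_2$, and use the notation of Eq.~\ref{eq:bellman}. By Eq.~\ref{eq:welfare}, for each fixed $t$ the set $\mathcal A_1^t$ contains an action $a^t$ with $|a^t|=o(M)$.

Pass to a subsequence on which the following converge for every $t$. The maximum of $W_1/M$ over histories of length $t$ tends to $w_t$. The minimum tends to $1-\Delta_t$. The expected fraction of markets in which player 2 defects, at a minimizing history, tends to $\beta_t$.

Eq.~\ref{eq:bellman} at a maximizing history, with the optimal action $a^t$, gives $w_t\le1-\delta+\delta w_{t+1}$. The $w_t$ are bounded, so $w_t\le1$ for all $t$. Hence $0\le\Delta_t\le1$, and $\Delta_0=0$ because $V_1\ge M-o(M)$. At a minimizing history, the optimal action $a^t$ and the feasible action $(D,\dots,D)$ give
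\begin{align*}
1-\Delta_t&\le(1-\delta)\big(1-(1+y)\beta_t\big)+\delta,\\
1-\Delta_t&\ge(1-\delta)(1+x)(1-\beta_t)+\delta(1-\Delta_{t+1}).
\end{align*}
The first inequality says that $(1-\delta)\beta_t\le\Delta_t/(1+y)$. Substituting into the second,
\[
\delta\Delta_{t+1}\ge(1-\delta)x+\frac{y-x}{1+y}\Delta_t .
\]
For $t=0$ this gives $\delta\ge(1-\delta)x$, so $\delta\ge x/(1+x)$. If $y>x$, take the supremum over $t$ and divide by $\sup_t\Delta_t\in(0,1]$. We get $\delta\ge(1-\delta)x+(y-x)/(1+y)$, which is equivalent to $\delta\ge y/(1+y)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:nash}}

\begin{proof}
Fix a Nash equilibrium with loss $L$, and let $\E$ denote expectation over its play. Put
\[
T=(1-\delta)\sum_{t\ge0}\delta^t(|a_1^t|+|a_2^t|),\qquad
U=(1-\delta)\sum_{t\ge1}\delta^t\big(u(a_1^t,a_2^t)-M\big).
\]
Then $0\le T\le2M$ and $|U|\le(1+z)T$. By Eq.~\ref{eq:welfare}, $\E T\le2L/\eta$.

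For each market $k$, consider the following deviation. Player 1 draws $a_1^0$ as prescribed, but plays $D$ in market $k$ in period $0$. She then continues as if she had played $a_1^0$. Relative to equilibrium, the joint law of the drawn actions, the signals, and all later play has density $1+X_k$, where
\[
X_k=\one[a_{1,k}^0=C]\left(\frac{o(\omega_{1,k}^0,\omega_{2,k}^0\mid D,a_{2,k}^0)}{o(\omega_{1,k}^0,\omega_{2,k}^0\mid C,a_{2,k}^0)}-1\right).
\]
The deviation is unprofitable, so $(1-\delta)\min\{x,y\}\Prob(a_{1,k}^0=C)+\E[X_kU]\le0$. Sum over $k$, put $X=\sum_kX_k$, and use $(1-\delta)|a_1^0|\le T$ to obtain
\[
\min\{x,y\}\big((1-\delta)M-\E T\big)\le(1+z)\,\E\big[|X|\,T\big].
\]

Given the period-$0$ actions, the $X_k$ are independent and have mean zero. By full support, $|X_k|\le c_1$ for a constant $c_1$. By Hoeffding's inequality, $|X|$ exceeds $2c_1\sqrt{M\log M}$ with probability at most $2M^{-2}$. Since $|X|\,T\le2c_1M^2$,
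\[
\E\big[|X|\,T\big]\le2c_1\sqrt{M\log M}\;\E T+4c_1 .
\]
Combining these bounds gives $(1-\delta)M\le c_2\big(L\sqrt{M\log M}+1\big)$ for $M\ge2$, where $c_2$ depends only on $x$, $y$, and the signal distribution. The theorem follows.
\end{proof}

\end{document}
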